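# Maximizing Gross Substitutes Utility under Budget Constraints by Local Search

Claude

*Autonomous unpublished manuscript*

Shioura proved that maximizing a gross substitutes utility, or more generally an M$^\natural$-concave set function, under a fixed number of budget constraints admits a deterministic polynomial-time approximation scheme (PTAS) in the value oracle model. We give a short proof of this theorem directly from the exchange axiom. After a standard partial enumeration, the algorithm adds, deletes or swaps single items so as to increase the ratio of the utility to a quadratic penalty. One inequality shows that the resulting set is both feasible and nearly optimal. The proof needs no continuous relaxation, ellipsoid method or rounding. For fixed accuracy and a fixed number of budgets the algorithm is strongly polynomial, although its exponent is larger than Shioura's. Combined with Murota's weight-splitting theorem, the same argument gives a deterministic PTAS for the sum of two M$^\natural$-concave functions under any fixed number of budgets.

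*Key words:* gross substitutes utility; M$^\natural$-concave function; budget constraints; local search; approximation scheme

*MSC subject classification:* Primary: 90C27; Secondary: 68W25

## 1. Introduction.

Let $N$ be a set of $n$ items, and let $\mathcal F\subseteq 2^N$ be the family of independent sets of a matroid. We study the problem

$$\text{Maximize } f(X)\quad\text{subject to } X\in\mathcal F,\ \ c_i(X)\le B_i\ \ (i=1,\dots,k). \tag{1}$$

Here $f:\mathcal F\to\mathbb Q$ satisfies $f(\emptyset)=0$, the costs $c_i(v)$ and budgets $B_i$ are nonnegative rationals, and $c_i(X)=\sum_{v\in X}c_i(v)$. The function $f$ need not be monotone or nonnegative. It is accessed through a *value oracle*, which decides membership in $\mathcal F$ and evaluates $f$. We write OPT for the optimal value. Let $\Phi$ be the largest encoding length of a value of $f$, and $\Psi$ that of a cost or budget.

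For monotone submodular $f$ on $2^N$ and fixed $k$, the best possible approximation ratio is essentially $1-1/e$ (see [15]). For linear $f$ on a matroid and fixed $k$, Grandoni and Zenklusen [10] gave a PTAS. Shioura [20] extended their result to the nonlinear functions described next.

**Gross substitutes utilities and M$^\natural$-concave functions.** In the terminology of Kelso and Crawford [14], a utility on $2^N$ has the *gross substitutes* property if raising some prices never forces a consumer to give up demanded items whose prices are unchanged. Following Murota and Shioura [19], a function $f:\mathcal F\to\mathbb R$ is *M$^\natural$-concave* if it obeys the following exchange axiom.

> **(M$^\natural$-EXC)** For all $X,Y\in\mathcal F$ and $u\in X\setminus Y$, there is a set $D$, equal to $\{u\}$ or to $\{u,v\}$ with $v\in Y\setminus X$, such that $X\triangle D,\ Y\triangle D\in\mathcal F$ and
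> $$f(X)+f(Y)\le f(X\triangle D)+f(Y\triangle D).$$

The symbol $\triangle$ denotes symmetric difference. Fujishige and Yang [9] showed that the two notions coincide when $\mathcal F=2^N$. As in [20], problem (1) with an M$^\natural$-concave objective is called ($k$BM$^\natural$M).

**Our main result.** We give a new proof of the main theorem of [20].

**Theorem 1.1** (Shioura [20, Theorem 1.3]). *Fix $k\ge1$ and $0<\varepsilon<1$. There is a deterministic algorithm, polynomial in $n$, $\Phi$ and $\Psi$, that finds a feasible solution of* ($k$BM$^\natural$M) *with value at least $(1-\varepsilon)\mathrm{OPT}$.*

The original proof evaluates the concave closure of $f$ through conjugacy and L$^\natural$-convex minimization. It then maximizes this closure by the ellipsoid method, and rounds the solution using the facial structure of generalized polymatroids. Partial enumeration completes the argument.

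We keep partial enumeration, in the form used by Kulik et al. [15], and replace everything else by a local search on $f(X)/g(X)$. The denominator is a constant plus a quadratic penalty for coming close to or exceeding the budgets. When all costs are small, $g$ is almost linear over a single exchange. A local optimum of the ratio is therefore a local optimum of $f$ minus a linear function, and the exchange axiom makes it a global one. Comparison with a mixture of an optimal solution and the empty set then gives both feasibility and the approximation guarantee.

The proof occupies Sections 2 and 3 and invokes no outside result. The algorithm uses $n^{O(k^2/\varepsilon^4)}$ oracle calls and arithmetic operations. This count is independent of $\Phi$ and $\Psi$, but its exponent is larger than that of the enumeration in [20].

Shioura also proves an additive guarantee in which $k$ is part of the input [20, Theorem 1.2]. We do not need it. For completeness, Appendix A derives a slightly stronger version from the exchange axiom and the equivalence of optimization and separation. This also gives a PTAS, based on the ellipsoid method, with exponent $O(k/\varepsilon)$.

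**Our second result.** Let ($k$BM$^\natural$I) denote problem (1) with $f=f_1+f_2$ and $\mathcal F=\mathcal F_1\cap\mathcal F_2$. Here each $\mathcal F_j$ is the independent set family of a matroid, and each $f_j:\mathcal F_j\to\mathbb Q$ is an M$^\natural$-concave function with $f_j(\emptyset)=0$, given by a value oracle.

**Theorem 1.2.** *Fix $k\ge1$ and $0<\varepsilon<1$. There is a deterministic strongly polynomial algorithm that finds a feasible solution of* ($k$BM$^\natural$I) *with value at least $(1-\varepsilon)\mathrm{OPT}$.*

The case $k=1$ is [20, Theorem 1.5], which builds on Berger et al. [1]. For linear objectives and fixed $k$, Chekuri et al. [3] gave a randomized PTAS. We run the algorithm of Theorem 1.1 with a larger neighborhood, and the analysis quotes one theorem of Murota on the problem without budgets.

**Related techniques.** Quadratic penalties are classical, and our test for improving a ratio follows Dinkelbach [5]. Local search guided by an auxiliary objective was used over matroids by Filmus and Ward [8]. Cevallos et al. [2] analyzed local search for quadratic objectives of negative type over one or two matroids. The use of bounded exchanges for two matroids follows Lee et al. [16].

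Another way to handle budgets is to round the costs and enumerate partition matroids, as in Gupta et al. [13] and Chen et al. [4]. Applied to (1), this leaves a valuated matroid intersection problem to solve for each guess, which our algorithm avoids. For one budget and a linear objective, efficient approximation schemes are known [6, 7].

**Organization of this paper.** Section 2 proves two consequences of the exchange axiom. Sections 3 and 4 prove Theorems 1.1 and 1.2, respectively.

## 2. Preliminaries.

We abbreviate $X\cup\{v\}$ and $X\setminus\{v\}$ to $X+v$ and $X-v$. We write $c(X)=(c_1(X),\dots,c_k(X))$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Put

$$M=\max\bigl(\{0\}\cup\{f(\{v\})\mid \{v\}\in\mathcal F\}\bigr).$$

The axiom (M$^\natural$-EXC) is clearly preserved by adding an affine function. It is also preserved by passing to a *minor* $U\mapsto f(T\cup U)$, where $T\in\mathcal F$ and $U$ ranges over the subsets of a fixed $S\subseteq N\setminus T$ with $T\cup U\in\mathcal F$.

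The next two lemmas are known, and neither requires $f(\emptyset)=0$. The first is submodularity (see [18]).

**Lemma 2.1.** *Let $f$ be M$^\natural$-concave. If $X\subseteq Y$, $U\cap Y=\emptyset$ and $Y\cup U\in\mathcal F$, then*

$$f(Y\cup U)-f(Y)\ \le\ f(X\cup U)-f(X)\ \le\ \sum_{u\in U}\bigl(f(X+u)-f(X)\bigr). \tag{2}$$

*Proof.* For $U=\{u\}$, apply (M$^\natural$-EXC) to $Y+u$, $X$ and $u$. Since $X\subseteq Y+u$, we must have $D=\{u\}$, which gives the first inequality. Both inequalities for general $U$ follow by inserting its elements one at a time. □

A *move* at $X\in\mathcal F$ is a nonempty set $D\subseteq N$ with $X\triangle D\in\mathcal F$, $|D\cap X|\le1$ and $|D\setminus X|\le1$. Thus a move is an addition, a deletion or a swap. The second lemma is a form of Murota's upper-bound lemma [17], and is closely related to the single improvement property of Gul and Stacchetti [12].

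**Lemma 2.2.** *Let $f$ be M$^\natural$-concave and $X,Y\in\mathcal F$. Then $X\triangle Y$ has a partition $\mathcal P$ into moves at $X$ such that*

$$f(Y)-f(X)\le\sum_{D\in\mathcal P}\bigl(f(X\triangle D)-f(X)\bigr).$$

*Proof.* We use induction on $|X\triangle Y|$, the case $X=Y$ being trivial. Apply (M$^\natural$-EXC) to any $u\in X\triangle Y$, interchanging the roles of $X$ and $Y$ if $u\in Y$. We obtain a move $D\subseteq X\triangle Y$ at $X$ such that $Y'=Y\triangle D\in\mathcal F$ and

$$f(Y)-f(X)\le\bigl(f(X\triangle D)-f(X)\bigr)+\bigl(f(Y')-f(X)\bigr).$$

Since $X\triangle Y'=(X\triangle Y)\setminus D$, the induction hypothesis for $Y'$ finishes the proof. □

## 3. PTAS for $k$-budgeted M$^\natural$-concave maximization.

It suffices to achieve the ratio $1-4\varepsilon$ for each rational $\varepsilon\in(0,1/4)$. Set

$$a=\frac{\varepsilon^2}{4},\qquad \delta=\frac{\varepsilon a}{3k}.$$

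We first treat instances with small costs and then reduce the general case to them.

### 3.1 Algorithm for small costs.

In this subsection we assume that

$$B_i=1,\qquad c_i(v)\le\delta,\qquad \{v\}\in\mathcal F\qquad(1\le i\le k,\ v\in N). \tag{3}$$

Every singleton is then feasible, so $M\le\mathrm{OPT}$. By (2), $f(X)\le nM$ for all $X\in\mathcal F$. If $M=0$, we return the empty set, which is optimal. Assume $M>0$, put $\theta=\varepsilon M/n$, and define $z(X)\in\mathbb R^k$ and $g(X)$ by

$$z_i(X)=\max\{0,\ c_i(X)-(1-\varepsilon)\},\qquad g(X)=a+\|z(X)\|^2 .$$

The following algorithm stays in $\mathcal F$, but is allowed to violate the budgets along the way.

> **Step 0:** Let $X$ be a singleton with $f(X)=M$.
>
> **Step 1:** Set $\rho:=f(X)/g(X)$.
>
> **Step 2:** If some move $D$ at $X$ satisfies $f(X\triangle D)>\rho\, g(X\triangle D)+\theta$, set $X:=X\triangle D$ and go to Step 1. Otherwise output $X$.

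**Lemma 3.1.** *Under* (3), *the algorithm updates $X$ at most $(n^2/\varepsilon)\ln n$ times.*

*Proof.* Initially $\rho=M/a>0$, and always $\rho\le nM/a$. If an update produces the set $X'$ with ratio $\rho'$, then $f(X')>0$ and

$$\frac{\rho}{\rho'}=\frac{\rho\,g(X')}{f(X')}<1-\frac{\theta}{f(X')}\le1-\frac{\varepsilon}{n^2}.$$

Each update therefore increases $\ln\rho$ by at least $\varepsilon/n^2$. □

**Lemma 3.2.** *Under* (3), *the output $X$ is feasible and $f(X)\ge(1-3\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $z=z(X)$ and $\rho=f(X)/g(X)>0$. For $D\subseteq N$ define

$$w(D)=2\rho\,z^\top\bigl(c(D\setminus X)-c(D\cap X)\bigr)+\rho\delta\,\mathbf 1^\top c(D)+\theta|D|. \tag{4}$$

This function is additive over disjoint sets.

Let $D$ be a move at $X$, and put $X'=X\triangle D$ and $d=c(X')-c(X)=c(D\setminus X)-c(D\cap X)$. Since $c_i(X')-(1-\varepsilon)\le z_i+d_i$, we have $z_i(X')^2\le(z_i+d_i)^2$. Also $d_i^2\le\delta c_i(D)$, because $|d_i|\le\delta$ and $|d_i|\le c_i(D)$. Hence

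$$g(X')-g(X)\le 2z^\top d+\delta\,\mathbf 1^\top c(D).$$

The stopping rule gives $f(X')-f(X)\le\rho\,(g(X')-g(X))+\theta$, and so

$$f(X\triangle D)-f(X)\le w(D)\qquad\text{for every move $D$ at $X$.} \tag{5}$$

By Lemma 2.2 and additivity, $f(Y)-f(X)\le w(X\triangle Y)$ for *every* $Y\in\mathcal F$. Take this inequality for an optimal solution $Y$ with weight $1-\varepsilon$, and for the empty set with weight $\varepsilon$. The result is

$$(1-\varepsilon)f(Y)-f(X)\le(1-\varepsilon)\,w(X\triangle Y)+\varepsilon\,w(X). \tag{6}$$

We bound the contributions of the three terms of (4) to the right-hand side.

- As $z\ge0$ and $c(Y)\le\mathbf 1$, the first term contributes
$$2\rho\,z^\top\bigl((1-\varepsilon)c(Y)-c(X)\bigr)\le2\rho\,z^\top\bigl((1-\varepsilon)\mathbf 1-c(X)\bigr)=-2\rho\|z\|^2 .$$
- Both $X\triangle Y$ and $X$ lie in $X\cup Y$, and $c_i(X\cup Y)\le2+z_i\le3+z_i^2$. So the second term contributes at most $\rho\delta(3k+\|z\|^2)\le\rho\bigl(\varepsilon a+\tfrac12\|z\|^2\bigr)$.
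- The third term contributes at most $n\theta=\varepsilon M\le\varepsilon\,\mathrm{OPT}$.

Substituting these bounds in (6), together with $f(Y)=\mathrm{OPT}$ and $f(X)=\rho(a+\|z\|^2)$, gives

$$(1-2\varepsilon)\,\mathrm{OPT}\ \le\ \rho\Bigl((1+\varepsilon)a-\tfrac12\|z\|^2\Bigr). \tag{7}$$

Both claims follow from (7). Its left-hand side is nonnegative, so $\|z\|^2\le2(1+\varepsilon)a\le\varepsilon^2$. Thus $c_i(X)\le1-\varepsilon+z_i\le1$ for all $i$, and $X$ is feasible. Moreover,

$$f(X)\ge\rho a\ge\frac{1-2\varepsilon}{1+\varepsilon}\,\mathrm{OPT}\ge(1-3\varepsilon)\,\mathrm{OPT}.\qquad\square$$

### 3.2 Algorithm for general costs.

We now prove Theorem 1.1, using the enumeration of Kulik et al. [15]. Put $q=\lceil k/(\varepsilon\delta)\rceil$. For each feasible set $T$ with $|T|\le q$, let

$$B_i^T=B_i-c_i(T),\qquad N_T=\{v\in N\setminus T\mid T+v\in\mathcal F,\ \ c_i(v)\le\delta B_i^T\ \text{for all } i\}.$$

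The *residual instance* of $T$ has items $N_T$, budgets $B_i^T$, and the M$^\natural$-concave objective $U\mapsto f(T\cup U)-f(T)$. If $B_i^T>0$, we divide the $i$-th constraint by $B_i^T$. If $B_i^T=0$, then $c_i$ vanishes on $N_T$, and we may replace this budget by $1$. The residual instance then satisfies (3). Let $X_T$ be the set returned for it in Section 3.1. Every set $T\cup X_T$ is feasible for (1), and we output the best one.

Let $Y$ be an optimal solution. If $|Y|\le q$, the choice $T=Y$ gives value OPT, because $X_T$ has nonnegative residual value. Otherwise build $\emptyset=T_0\subset T_1\subset\dots\subset T_q=T$ by adding, at each step, a remaining element of $Y$ with the largest marginal value. For $v\in Y\setminus T$ and $1\le j\le q$, inequality (2) and this choice give

$$f(T+v)-f(T)\le f(T_{j-1}+v)-f(T_{j-1})\le f(T_j)-f(T_{j-1}).$$

Averaging over $j$ yields

$$f(T+v)-f(T)\le f(T)/q\le\mathrm{OPT}/q\qquad(v\in Y\setminus T). \tag{8}$$

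We also have $f(T)\ge f(Y)-f(Y\setminus T)\ge0$, by (2) and the optimality of $Y$.

Let $L=Y\setminus(T\cup N_T)$. Each $v\in L$ has $c_i(v)>\delta B_i^T$ for some $i$. Since $c_i(Y\setminus T)\le B_i^T$, at most $1/\delta$ elements do so for a given $i$. Hence $|L|\le k/\delta\le\varepsilon q$, and (2) and (8) imply $f(Y\setminus L)\ge(1-\varepsilon)\mathrm{OPT}$. The set $Y\cap N_T$ is feasible for the residual instance, so Lemma 3.2 gives

$$f(T\cup X_T)\ \ge\ f(T)+(1-3\varepsilon)\bigl(f(Y\setminus L)-f(T)\bigr)\ \ge\ (1-3\varepsilon)f(Y\setminus L)\ \ge\ (1-4\varepsilon)\mathrm{OPT}.$$

There are at most $(n+1)^q$ choices of $T$, where $q=\lceil12k^2/\varepsilon^4\rceil$. Each execution of Step 2 examines $O(n^2)$ moves, and Lemma 3.1 bounds the number of executions. Every number used is computed afresh from the input data and at most three values of the residual objective, so its encoding length is polynomial. This proves Theorem 1.1. □

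## 4. PTAS for $k$-budgeted M$^\natural$-concave intersection.

Now let $f=f_1+f_2$ and $\mathcal F=\mathcal F_1\cap\mathcal F_2$. The family $\mathcal F$ is closed under taking subsets, $f$ satisfies (2), and residual instances have the same form. The only step of Section 3 that needs a new argument is the passage from (5) to (6). For this we use the following weight-splitting theorem.

**Theorem 4.1** (Murota [17], [18, Theorem 8.17]). *Let $h_j:\mathcal F_j\to\mathbb R$ $(j=1,2)$ be M$^\natural$-concave, and let $X$ maximize $h_1+h_2$ over $\mathcal F_1\cap\mathcal F_2$. Then there is $p\in\mathbb R^N$ such that $X$ maximizes $h_1(Z)-p(Z)$ over $Z\in\mathcal F_1$ and $h_2(Z)+p(Z)$ over $Z\in\mathcal F_2$.*

Keep $\varepsilon$, $a$ and $\delta$ as in Section 3, and put $m=\lceil1/\varepsilon\rceil$ and $r=2m$. An *$r$-move* at $X\in\mathcal F$ is a nonempty set $D$ with $X\triangle D\in\mathcal F$, $|D\cap X|\le r$ and $|D\setminus X|\le r$. The next lemma is a valuated analogue of the local search bound for weighted matroid intersection in [16].

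**Lemma 4.1.** *Let $X\in\mathcal F$, and let $w$ be an additive set function with $f(X\triangle D)-f(X)\le w(D)$ for every $r$-move $D$ at $X$. Then* (6) *holds for every $Y\in\mathcal F$.*

*Proof.* The functions $h_1(Z)=f_1(Z)-w(X\triangle Z)$ and $h_2=f_2$ are M$^\natural$-concave. Put $h=h_1+h_2$. By hypothesis no $r$-move at $X$ increases $h$, and (6) is equivalent to

$$(1-\varepsilon)\bigl(h(Y)-h(X)\bigr)\le\varepsilon\bigl(h(X)-h(\emptyset)\bigr).$$

For $u\in X$ let $\mu(u)=h(X)-h(X-u)\ge0$. Building $X$ one element at a time and using (2) shows that $\mu(X)=\sum_{u\in X}\mu(u)\le h(X)-h(\emptyset)$. It therefore suffices to prove

$$h(Y)-h(X)\le\mu(X)/m. \tag{9}$$

Let $\mathcal P_j$ be the partition of $X\triangle Y$ that Lemma 2.2 gives for $h_j$. Form a bipartite multigraph with sides $\mathcal P_1$ and $\mathcal P_2$, in which each element of $X\triangle Y$ labels an edge joining the two parts that contain it. Give a node $D$ on side $j$ the weight $\gamma_j(D)=h_j(X\triangle D)-h_j(X)$. The total weight is at least $h(Y)-h(X)$. The components are paths and cycles, and their edge labels lie alternately inside and outside $X$.

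Along each component, number the edges with labels in $X$ as $1,2,\dots$. Fix $s\in\{1,\dots,m\}$, and let $R_s$ be the set of labels whose number is congruent to $s$ modulo $m$. *Cut* each edge $u\in R_s$ as follows: delete it, and join each of its two ends to a new leaf $\{u\}$ on the opposite side, by an edge labeled $u$. The two leaves have weights $\gamma_1(\{u\})$ and $\gamma_2(\{u\})$, whose sum is $-\mu(u)$. The new total weight is thus at least $h(Y)-h(X)-\mu(R_s)$.

Consider a component of the new graph, and let $S$ be its set of labels. It has at most $2m-2$ uncut edges with labels in $X$; this bound allows for the place where the numbering of a cycle restarts. It consequently has at most $2m-1$ edges with labels outside $X$, and it has at most two new edges. Thus $|S\cap X|\le r$ and $|S\setminus X|\le r$.

It follows that $X\cap S$ maximizes the sum of the two minors $U\mapsto h_j((X\setminus S)\cup U)$ on $S$. Take the vector $p\in\mathbb R^S$ given by Theorem 4.1, and reverse its signs on $X\cap S$ to obtain $\pi$. The nodes of the component then satisfy $\gamma_1(D)\le\pi(D)$ on side 1 and $\gamma_2(D)\le-\pi(D)$ on side 2. Each node is the set of labels of its incident edges, and each edge has one end on each side. These upper bounds therefore sum to zero.

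Every component thus has nonpositive weight, so $h(Y)-h(X)\le\mu(R_s)$. The sets $R_1,\dots,R_m$ are disjoint subsets of $X$, and averaging over $s$ proves (9). □

*Proof of Theorem 1.2.* Run the algorithm of Section 3 with $r$-moves in place of moves. Replace $\delta$ by $\delta/r$ in (3) and throughout Section 3.2. An $r$-move changes each cost by at most $\delta$, so (5) holds for all $r$-moves, with $w$ still given by (4). Lemma 4.1 yields (6), and the remaining analysis is unchanged. Step 2 now examines $n^{O(r)}$ sets and $q=\lceil kr/(\varepsilon\delta)\rceil$. The algorithm therefore uses $n^{O(k^2/\varepsilon^5)}$ oracle calls and arithmetic operations, on numbers of polynomial length. □

## References

[1] Berger, A., V. Bonifaci, F. Grandoni, G. Schäfer. 2011. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Math. Programming* **128** 355–372.

[2] Cevallos, A., F. Eisenbrand, R. Zenklusen. 2016. Local search for max-sum diversification. arXiv:1607.04557.

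[3] Chekuri, C., J. Vondrák, R. Zenklusen. 2011. Multi-budgeted matchings and matroid intersection via dependent rounding. *Proc. 22nd SODA*, 1080–1097.

[4] Chen, S., Y. Gao, K. Lin, X. Sun, J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, Section 10.

[5] Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Sci.* **13** 492–498.

[6] Doron-Arad, I., A. Kulik, H. Shachnai. 2022. An EPTAS for budgeted matroid independent set. arXiv:2209.04654.

[7] Doron-Arad, I., H. Shachnai, G. Shmerler. 2026. Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708.

[8] Filmus, Y., J. Ward. 2012. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. arXiv:1204.4526.

[9] Fujishige, S., Z. Yang. 2003. A note on Kelso and Crawford's gross substitutes condition. *Math. Oper. Res.* **28** 463–469.

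[10] Grandoni, F., R. Zenklusen. 2010. Approximation schemes for multi-budgeted independence systems. *Proc. 18th ESA*, 536–548.

[11] Grötschel, M., L. Lovász, A. Schrijver. 1993. *Geometric Algorithms and Combinatorial Optimization*, 2nd ed. Springer, Berlin.

[12] Gul, F., E. Stacchetti. 1999. Walrasian equilibrium with gross substitutes. *J. Econ. Theory* **87** 95–124.

[13] Gupta, A., V. Nagarajan, R. Ravi. 2016. Robust and MaxMin optimization under matroid and knapsack uncertainty sets. *ACM Trans. Algorithms* **12**(1).

[14] Kelso, A. S., V. P. Crawford. 1982. Job matching, coalition formation, and gross substitutes. *Econometrica* **50** 1483–1504.

[15] Kulik, A., H. Shachnai, T. Tamir. 2013. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Math. Oper. Res.* **38** 729–739.

[16] Lee, J., M. Sviridenko, J. Vondrák. 2010. Submodular maximization over multiple matroids via generalized exchange properties. *Math. Oper. Res.* **35** 795–806.

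[17] Murota, K. 1996. Valuated matroid intersection I: optimality criteria. *SIAM J. Discrete Math.* **9** 545–561.

[18] Murota, K. 2003. *Discrete Convex Analysis*. SIAM, Philadelphia.

[19] Murota, K., A. Shioura. 1999. M-convex function on generalized polymatroid. *Math. Oper. Res.* **24** 95–105.

[20] Shioura, A. 2015. Polynomial-time approximation schemes for maximizing gross substitutes utility under budget constraints. *Math. Oper. Res.* **40** 192–225.

## Appendix A. An additive guarantee when $k$ is part of the input.

Assuming that all singletons are feasible and have positive value, [20, Theorem 1.2] finds a solution of value at least $\mathrm{OPT}-2kM$ for integer-valued $f$. For rational-valued $f$ it obtains $(1-\varepsilon)\mathrm{OPT}-2kM$. The following statement contains both bounds.

**Theorem A.1.** *A feasible solution $Z$ of* ($k$BM$^\natural$M) *with $f(Z)\ge\mathrm{OPT}-kM$ can be found deterministically in time polynomial in $n$, $k$, $\Phi$ and $\Psi$.*

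As in [10, 20], we round down a vertex of a relaxation, but we analyze this vertex directly by the exchange axiom. We quote the following from [11, Lemma 6.2.4, Theorem 6.4.9 and Section 6.5]. A rational polyhedron has defining inequalities of polynomial encoding length if and only if it has generating points and rays of polynomial encoding length. Given such a bound, linear optimization and separation over the polyhedron are polynomially equivalent. Either one allows us to find an optimal vertex in polynomial time, if one exists.

*Proof.* An M$^\natural$-concave function $h$ can be maximized with $O(n^2)$ evaluations by introducing the items one at a time. Indeed, let $X$ be a maximizer among the members of $\mathcal F$ contained in $S$, let $u\notin S$, and let $Y\in\mathcal F$ satisfy $u\in Y\subseteq S+u$. The exchange axiom for $Y$, $X$ and $u$ gives a set $Y'\subseteq S$ and a set $X'$ of the form $X+u$ or $X+u-v$, both in $\mathcal F$, with

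$$h(Y)+h(X)\le h(Y')+h(X')\le h(X)+h(X').$$

Hence either $X$ or a set of this form is a maximizer within $S+u$.

Let $\chi_X$ be the characteristic vector of $X$, and define

$$P=\operatorname{conv}\{(\chi_X,f(X))\mid X\in\mathcal F\}+\mathbb R_+(\mathbf 0,-1),\qquad Q=\{(x,t)\in P\mid c_i^\top x\le B_i\ \text{for all } i\}.$$

The objective $p^\top x+\beta t$ is unbounded on $P$ if $\beta<0$. If $\beta\ge0$, maximizing it amounts to maximizing the M$^\natural$-concave function $\beta f(X)+p(X)$. We can therefore separate over $P$, hence over $Q$, and compute a vertex $(x,t)$ of $Q$ that maximizes $t$. Clearly $t\ge\mathrm{OPT}$. We return $Z=\{v\mid x(v)=1\}$.

Let $G$ be the face of $P$ that contains $(x,t)$ in its relative interior. Then $\dim G\le k$. Otherwise some nonzero direction parallel to $G$ would preserve all $k$ costs, and $(x,t)$ would not be a vertex of $Q$.

Since $t$ is maximal, $(x,t)$ is a convex combination $\sum_{Y\in\mathcal S}\lambda_Y(\chi_Y,f(Y))$ with $\mathcal S\subseteq\mathcal F$ and all $\lambda_Y>0$. Every point occurring in such a combination lies in $G$. Choose $X\in\mathcal S$ with $f(X)\ge t$. We have $Z\subseteq X$ and $\chi_Z\le x$, so $Z$ is feasible.

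For each $u\in X\setminus Z$, choose $Y\in\mathcal S$ with $u\notin Y$, and let $D_u$ be given by (M$^\natural$-EXC) for $X$, $Y$ and $u$. Transfer weight $\min\{\lambda_X,\lambda_Y\}$ from $X$ to $X\triangle D_u$, and the same weight from $Y$ to $Y\triangle D_u$. This preserves $x$ and does not decrease $t$, so by maximality it preserves $t$. Thus the point of $X\triangle D_u$ lies in $G$.

Since $D_u\cap X=\{u\}$, the vectors $\chi_{X\triangle D_u}-\chi_X$ for $u\in X\setminus Z$ are linearly independent. Hence $|X\setminus Z|\le\dim G\le k$, and (2) gives $f(Z)\ge f(X)-kM\ge\mathrm{OPT}-kM$. □

**Remark A.1.** Theorem A.1 gives a PTAS with running time $n^{O(k/\varepsilon)}\operatorname{poly}(n,k,\Phi,\Psi)$. Take $q=\lceil k/\varepsilon\rceil$. For each feasible $T$ with $|T|\le q$, apply the theorem with objective $f(T\cup U)-f(T)$ and budgets $B_i^T$ to the items $v\notin T$ satisfying $T+v\in\mathcal F$ and $f(T+v)-f(T)\le f(T)/q$. Output the best of all the sets $T$ and $T\cup Z$. An optimal solution $Y$ with $|Y|\le q$ is among these candidates. Otherwise, for the set $T$ constructed in Section 3.2, inequality (8) shows that all of $Y\setminus T$ is retained and that the loss is at most $k\,\mathrm{OPT}/q\le\varepsilon\,\mathrm{OPT}$.
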